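# Rates of convergence for linear programming approximations of Mather's variational problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantitative version of Granieri's approximation of Mather's problem on $\mathbb T^N$ by linear programs on a grid of step $1/n$, for superlinear Lagrangians of class $C^2$. If closedness is discretized at order $r$, the minimum values converge at the sharp rate $n^{-2r/(r+1)}$. A spectral discretization gives the rate $n^{-2}$. Its numbers of unknowns and of constraints are optimal in order among programs on fixed nodes which have this accuracy on a $C^2$ ball of Lagrangians. For a fixed rotation vector and a prevalent $C^2$ potential added to the Lagrangian, the minimizers of the spectral program converge at the rate $1/n$ against smooth functions of the position. In the Tonelli case they also converge at the rate $n^{-\gamma}$ in the Wasserstein distance $W_1$, for every $\gamma<2/(N+2)$. Finally, the dual solutions, normalized and smoothed, converge along subsequences. For Granieri's forward differences no smoothing is needed.

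**Mathematics Subject Classification.** 37J51, 49M25, 49Q20, 65K10, 90C05.

**Keywords and phrases.** Mather problem, minimal measures, linear programming, Γ-convergence, error estimates, prevalence.

## 1. Introduction

Mather's minimizing measures [15] solve an infinite dimensional linear program, a point of view developed by Mañé [14] and by Evans and Gomes [8]. Granieri [11] proposed to recover them from finite dimensional linear programs, by Γ-convergence. In this paper we study how fast such programs converge, both in their values and in their solutions, and how large they have to be.

### 1.1. Mather's problem

Let $\mathbb T^N=\mathbb R^N/\mathbb Z^N$. Throughout the paper the Lagrangian $L:\mathbb T^N\times\mathbb R^N\to\mathbb R$ satisfies:

1. $L$ is of class $C^2$;
2. $L(x,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly in $x$.

We call $L$ *Tonelli* if, in addition, $D^2_{vv}L$ is everywhere positive definite. This is assumed only where stated. The Hamiltonian is $H(x,p)=\sup_v\,(p\cdot v-L(x,v))$.

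For $Q\in\mathbb R^N$, let $\mathcal C(Q)$ be the set of compactly supported probability measures on $\mathbb T^N\times\mathbb R^N$ which are closed and have rotation vector $Q$:
$$\int v\cdot Du(x)\,d\mu=0\quad\forall u\in C^1(\mathbb T^N),\qquad \int v\,d\mu=Q .$$
Mather's problem is
$$\beta(Q)=\inf_{\mu\in\mathcal C(Q)}\mathcal A(\mu),\qquad \mathcal A(\mu)=\int L\,d\mu .$$
Its minimizers are the *Mather measures* with rotation vector $Q$. We denote by $\mathbb P$ the functional equal to $\mathcal A$ on $\mathcal C(Q)$ and to $+\infty$ elsewhere.

We write $B_R=\{(x,v):|v|\le R\}$ and $\chi_k(x)=e^{2\pi ik\cdot x}$. The $x$-marginal of $\mu$ is $\bar\mu$, and $W_1,W_2$ are the Wasserstein distances. The dot product is extended bilinearly to complex vectors. Positive constants $c,C$ may change from line to line, and never depend on $n$.

### 1.2. Linear programming approximations

In [11] positions and velocities are restricted to grids of step $1/n$, and closedness is expressed by forward differences. The main results stated there (Thms. 2.1 and 2.2) are Γ-convergence and the recovery of a Mather measure from modified discrete minimizers. No rate is given, and the convergence of the dual solutions is left as a question.

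Error estimates are known for other schemes. They concern the effective Hamiltonian, which is the Legendre transform of $\beta$; see Gomes and Oberman [10], Camilli, Capuzzo Dolcetta and Gomes [5], and Bouillard, Faou and Zavidovique [4]. To our knowledge, the published bounds for general Tonelli Lagrangians are at most of first order in the mesh size. The closest recent work is by Camilli and Mendico [6]. For a linear program with mesh size $h$ and time step $\tau$, they bound the error in the critical value by $C(\tau+h/\tau)$, which is at best of order $h^{1/2}$. They also show that limits of discrete minimizers are Mather measures.

Concerning the stability of the measures, generic uniqueness is due to Mañé [14] and was refined by convex analysis in [2,3]. Sorrentino, Zhang and Zhu [19] prove Hölder stability in $W_1$ under perturbations of the Lagrangian, for a measure carried by a Diophantine torus.

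### 1.3. Description of the results

We keep the grids of [11] and use nonnegative measures, without penalization. Closedness may be discretized by any consistent finite difference formula with constant coefficients, or by spectral differentiation. Each choice has an order $r$ (Def. 2.1), and we put $\varepsilon_n=n^{-r/(r+1)}$. For $N\ge2$ the main examples are the following.

| Discrete gradient | $r$ | $\varepsilon_n$ | Error in the minimum |
|---|---|---|---|
| forward differences, as in [11] | $1$ | $n^{-1/2}$ | $n^{-1}$ |
| centered differences | $2$ | $n^{-2/3}$ | $n^{-4/3}$ |
| spectral | $\infty$ | $n^{-1}$ | $n^{-2}$ |

In Section 2 we turn closed measures into discrete ones, and conversely, by random displacements of mean zero and size $\varepsilon_n$ (Thm. 2.1). This gives Γ-convergence, compactness of the unmodified minimizers, and the error bound $C\varepsilon_n^2$ for the minimum (Thm. 2.2). The exponent is sharp for each scheme (Prop. 2.1).

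Section 3 gives rates for the minimizers. Fix $Q$ and add to $L$ a prevalent potential of class $C^d$, $d\ge2$. For every $s>(N+d)/2$, the whole sequence of minimizers converges at the rate $\varepsilon_n$ against $C^s$ functions of $x$. If $L$ is Tonelli, it converges at the rate $\varepsilon_n^{1/s}$ in $W_1$ (Thm. 3.1). No assumption on the dynamics is made: the proof rests on a quantitative form of generic uniqueness (Lem. 3.2). For Diophantine invariant tori of Tonelli Lagrangians we obtain a separate $W_1$ rate, which is sharp for the spectral scheme and the smallest Diophantine exponent (Thm. 3.2).

In Section 4 we answer the question of [11] on dual solutions (Thm. 4.1). We then show that the spectral program has optimal size for a $C^2$ ball of Lagrangians (Thm. 4.2).

Several tools are classical. Positive band-limited kernels go back to Jackson. Symmetric mollification is used for second order estimates in weak KAM theory in [7], and duality gaps are used to estimate discrete optimizers in [13]. Theorem 3.2 uses Rüssmann's small divisor estimate [18]. Theorem 4.2 adapts the bump function and extreme point arguments of complexity theory and of $n$-widths [16,17].

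## 2. Discrete approximation of Mather's problem

### 2.1. Formulation of the discrete functional $\mathbb P_n$

The grids are
$$I_n=n^{-1}\mathbb Z^N/\mathbb Z^N,\qquad J_n=n^{-1}\mathbb Z^N\cap[-n,n]^N .$$
A *discrete gradient* $D^n$ acts on functions on $I_n$ by
$$D^n\chi_k=2\pi i\,n\,\sigma(k/n)\chi_k,\qquad k\in\mathbb Z^N .$$
We admit two kinds of symbol $\sigma$.

* *Finite differences.* Here $D^ny(x)=n\sum_{l\in\mathbb Z^N}c_l\,y(x+l/n)$, with finitely many nonzero vectors $c_l\in\mathbb R^N$ independent of $n$. The symbol $\sigma(\theta)=(2\pi i)^{-1}\sum_l c_le^{2\pi il\cdot\theta}$ is required to satisfy $\sigma(\theta)=\theta+O(|\theta|^2)$.
* *Spectral differentiation.* Here $\sigma$ is $\mathbb Z^N$-periodic, with $\sigma_h(\theta)=\theta_h$ if $|\theta_h|<1/2$ and $\sigma_h(\theta)=0$ if $|\theta_h|=1/2$.

In both cases $\sigma(-\theta)=-\overline{\sigma(\theta)}$, so $D^n$ is a real operator.

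**Definition 2.1.** The scheme has *order* $r$ if $r+2$ is the lowest degree occurring in the Taylor series at $0$ of the functions
$$\theta_h\sigma_l(\theta)-\theta_l\sigma_h(\theta),\qquad 1\le h,l\le N. \tag{2.1}$$
If all these series vanish, we set $r=\infty$. We put $\varepsilon_n=n^{-r/(r+1)}$, with $\varepsilon_n=1/n$ if $r=\infty$.

For $N\ge2$, a one dimensional formula of exact order $r$, applied in each coordinate, has order $r$ in this sense. We have $r=\infty$ for the spectral scheme, and for all schemes when $N=1$. Finite differences in dimension $N\ge2$ always have $r<\infty$. Otherwise $\theta_1\sigma_2=\theta_2\sigma_1$ on $\mathbb R^N$ by analyticity, and replacing $\theta_1$ by $\theta_1+1$ would give $\sigma_2\equiv0$.

Let $\mathcal C_n(Q)$ be the set of probability measures on $I_n\times J_n$ such that
$$\int v\cdot D^ny(x)\,d\mu=0\quad\forall y:I_n\to\mathbb R,\qquad\int v\,d\mu=Q .$$
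We define $\mathbb P_n=\mathcal A$ on $\mathcal C_n(Q)$, $\mathbb P_n=+\infty$ elsewhere, and $\beta_n(Q)=\inf\mathbb P_n$. The dual linear program, in the unknowns $(y,w,P)$, is
$$\max\big\{\,w+P\cdot Q\ :\ w+v\cdot(P+D^ny(x))\le L(x,v)\ \text{ on } I_n\times J_n\big\}. \tag{2.2}$$

**Remark 2.1.** For forward differences our equality constraints are those of [11]. The functional in [11] also admits a negative atom, and replaces the cost $L$ by the speed at the outermost velocities. The latter modification has to be dropped. Indeed, take $N=1$, $L=v^2/2$ and $n\ge Q>2$. Spread the mass $Q/n$ uniformly on $I_n\times\{n\}$ and put the rest at $(0,0)$. This measure is admissible, and its modified cost is $Q<Q^2/2=\beta(Q)$. Thus the convergence of the minima stated in [11, Thm. 2.2] fails in this example.

To *round* a vector $v$ will mean to replace it by a random vertex, with mean $v$, of a cell of $n^{-1}\mathbb Z^N$ containing it. This is done independently in each coordinate. Rounding preserves the integrals of functions which are affine in $v$.

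**Lemma 2.1.** *For every $q>0$ there is $R$ such that the following holds for $|Q|\le q$ and $n\ge q+2$. Both linear programs have solutions. Every dual solution satisfies $|w|+|P|+\max|D^ny|\le R$, and every minimizer of $\mathbb P_n$ is supported in $B_R$.*

*Proof.* Let $|Q'|\le q+1$. Since $\sigma(0)=0$, we have $\sum_{x\in I_n}D^ny(x)=0$ for every $y$. Hence the product of the uniform measure on $I_n$ with the rounding of $Q'$ belongs to $\mathcal C_n(Q')$. Its action is at most a constant $C_1$. In particular the primal problem is feasible and compact, so both programs have solutions and the same value.

A dual solution satisfies $w+P\cdot Q\ge\min L$. It also satisfies $w+P\cdot Q'\le C_1$ whenever $|Q'-Q|\le1$. These inequalities bound $P$ and $w$. The constraints with $v=\pm e_h$ then bound $D^ny$. By complementary slackness, $L(x,v)\le C(1+|v|)$ on the support of any primal solution. Superlinearity now bounds $|v|$. ∎

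### 2.2. Approximation

The first theorem concerns only the constraints.

**Theorem 2.1.** *There are affine maps $T_n,S_n$ on probability measures, independent of $L$ and $Q$, with the following property. For every $R$ there are $C$ and $n_0$ such that, if $n\ge n_0$ and $\mu$ is a probability measure supported in $B_R$, then*
$$\mu\in\mathcal C(Q)\Rightarrow T_n\mu\in\mathcal C_n(Q),\qquad \mu\in\mathcal C_n(Q)\Rightarrow S_n\mu\in\mathcal C(Q).$$
*Moreover, each of the measures $\mu'=T_n\mu$ and $\mu'=S_n\mu$ is supported in $B_{R+1}$, and for every $f\in C^2$*
$$W_2(\mu,\mu')\le C\varepsilon_n,\qquad \Big|\int f\,d(\mu'-\mu)\Big|\le C\varepsilon_n^2\max_{B_{R+1}}|D^2f| . \tag{2.3}$$

We prepare the proof with two lemmas.

**Lemma 2.2.** *There is $\rho\in(0,1/4]$ such that, on $|\theta|\le2\rho$,*
$$\sigma(\theta)=b(\theta)\,G(\theta)\,\theta .$$
*Here $b$ is a smooth nonvanishing scalar function with $b(0)=1$, and $G$ is a smooth invertible matrix with $G=\mathrm{Id}+O(|\theta|^r)$. If $r=\infty$, then $G\equiv\mathrm{Id}$. Moreover $b(-\theta)=\overline{b(\theta)}$ and $G(-\theta)=\overline{G(\theta)}$.*

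*Proof.* If $r=\infty$, take $b=1$ for the spectral scheme and $b=\sigma(\theta)/\theta$ for $N=1$.

Let $r<\infty$, and let $\sigma^{(j)}$ be the homogeneous Taylor term of degree $j$. For $j\le r$ we have $\theta_h\sigma^{(j)}_l=\theta_l\sigma^{(j)}_h$ for all $h,l$. So $\theta_h$ divides $\sigma^{(j)}_h$, and $\sigma^{(j)}=b_j\theta$ for a scalar polynomial $b_j$. Put $b=b_1+\dots+b_r$. Then $b(0)=1$ and $F=\sigma/b=\theta+O(|\theta|^{r+1})$. Take $G(\theta)=\int_0^1DF(t\theta)\,dt$ and $\rho$ small. The symmetries follow from $\sigma(-\theta)=-\overline{\sigma(\theta)}$. ∎

We use the convention $\hat F(\xi)=\int F(z)e^{2\pi i\xi\cdot z}dz$. We also fix a smooth even function $\zeta$, equal to $1$ on the unit ball and supported in $|\xi|<2$.

**Lemma 2.3.** (i) *There is a smooth even probability density $\kappa$ on $\mathbb R^N$, bounded above and below by positive multiples of $\omega(z)=(1+|z|)^{-2N-3}$, such that $\hat\kappa\in C^{N+1}$ is supported in the unit ball. For every Schwartz function $g$,*
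$$|g*\kappa|\le C\kappa\int|g|/\omega . \tag{2.4}$$
*In particular $|\partial^\alpha\kappa|\le C_\alpha\kappa$ for every multi-index $\alpha$.*

(ii) *Let $F$ be continuous and $O((1+|z|)^{-N-1})$, with $\hat F$ supported in $|\xi|\le n/4$. Then, for $x\in\mathbb R^N$ and $|k|_\infty\le n/2$,*
$$n^{-N}\sum_{z\in n^{-1}\mathbb Z^N-x}F(z)\chi_k(z)=\hat F(k). \tag{2.5}$$

*Proof.* (i) Let $\psi\not\equiv0$ be a real even Schwartz function with $\hat\psi$ supported in $|\xi|\le1/2$. Take for $\kappa$ the normalization of $\psi^2*\omega$. The inequalities
$$\omega(z)\omega(z')\le\omega(z-z')\le\omega(z)/\omega(z')$$
give the comparison with $\omega$, and then (2.4). The moments of order $N+1$ are finite, so $\hat\kappa\in C^{N+1}$. Finally, if $\hat g=\zeta$, then $\partial^\alpha\kappa=(\partial^\alpha g)*\kappa$.

(ii) The left side is a continuous $n^{-1}\mathbb Z^N$-periodic function of $x$. Its Fourier coefficients are the numbers $\hat F(k+nl)$, $l\in\mathbb Z^N$, and these vanish for $l\neq0$. ∎

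For $m>0$ we write $\kappa_m(z)=m^N\kappa(mz)$.

*Proof of Theorem 2.1.* Put $m=\rho/\varepsilon_n\le n/4$ and $K=\kappa_m$. Define matrix kernels $A_\pm$ and a scalar kernel $K^b$ by
$$\hat A_\pm(\xi)=\hat K(\xi)\big(G(\xi/n)^{\top}\big)^{\pm1},\qquad \widehat{K^b}(\xi)=\hat K(\xi)\,b(\xi/n).$$
Here and below, products containing $\hat K(\xi)$ are zero for $|\xi|>m$. By Lemma 2.2 these kernels are real, $\int A_\pm=\mathrm{Id}$ and $\int K^b=1$. We claim that
$$|A_\pm-K\,\mathrm{Id}|\le C\varepsilon_nK,\qquad |K^b|\le CK. \tag{2.6}$$

Let $\lambda=m/n\le\rho$. If $r<\infty$, the functions
$$\xi\mapsto\lambda^{-r}\zeta(\xi)\Big[\big(G(\lambda\xi)^\top\big)^{\pm1}-\mathrm{Id}\Big]$$
have a common compact support, and their derivatives of each order are bounded uniformly in $n$. By (2.4) and scaling, $|A_\pm-K\,\mathrm{Id}|\le C\lambda^rK$. Since $\lambda^r=\rho^r\varepsilon_n$, the first bound follows. It is trivial if $r=\infty$. The second bound follows in the same way from the functions $\zeta(\xi)b(\lambda\xi)$.

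We define the two maps on a Dirac mass $\delta_{(x,v)}$ as laws of random points $(x',v')$, and extend them by integration.

* For $S_n$, choose $z\in\mathbb R^N$ with density $K$. Put $x'=x+z$ and $v'=A_+(z)v/K(z)$.
* For $T_n$, choose $z\in n^{-1}\mathbb Z^N-x$ with probability $n^{-N}K(z)$. Put $x'=x+z$, and obtain $v'$ by rounding $A_-(z)v/K(z)$.

Formula (2.5) with $k=0$ applies to $K$, $zK$, $|z|^2K$ and $A_-$. It shows that the weights defining $T_n$ sum to one, and that in both constructions
$$\mathbb Ez=0,\qquad \mathbb E|z|^2\le C\varepsilon_n^2,\qquad \mathbb Ev'=v.$$
By (2.6) and $1/n\le\varepsilon_n$, we always have $|v'-v|\le C(1+|v|)\varepsilon_n$. For $|v|\le R$ and $n$ large it follows that $|v'|\le R+1\le n$. This gives the assertions on the supports, the rotation vector and $W_2$. The second estimate in (2.3) follows from Taylor's formula, since the linear term has mean zero.

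It remains to check closedness. For $x\in I_n$ and $k\in\mathbb Z^N$, Lemma 2.2 gives
$$\int v'\cdot D\chi_k(x')\,dS_n\delta_{(x,v)}=2\pi i\,\chi_k(x)\,k\cdot\hat A_+(k)v=\frac{\hat K(k)}{b(k/n)}\;v\cdot D^n\chi_k(x).$$
The right side has zero integral against any $\mu\in\mathcal C_n(Q)$. Trigonometric polynomials are dense in $C^1$, so $S_n\mu$ is closed.

For $x\in\mathbb T^N$ and $|k|_\infty\le n/2$, formula (2.5) gives
$$\int v'\cdot D^n\chi_k(x')\,dT_n\delta_{(x,v)}=2\pi i\,n\,\chi_k(x)\,\sigma(k/n)\cdot\hat A_-(k)v=\widehat{K^b}(k)\;v\cdot D\chi_k(x).$$
For a function $y$ on $I_n$ define
$$U_ny(x)=n^{-N}\sum_{z\in n^{-1}\mathbb Z^N-x}K^b(z)\,y(x+z). \tag{2.7}$$
By (2.5), $U_n\chi_k=\widehat{K^b}(k)\chi_k$ for $|k|_\infty\le n/2$, and these characters span the functions on $I_n$. Therefore $U_ny$ is a trigonometric polynomial, and
$$\int v'\cdot D^ny(x')\,dT_n\delta_{(x,v)}=v\cdot D(U_ny)(x). \tag{2.8}$$
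Integrating against $\mu\in\mathcal C(Q)$, we find $T_n\mu\in\mathcal C_n(Q)$. ∎

On probability measures, the convergence used in [11] is convergence in $W_1$.

**Theorem 2.2.** *The functionals $\mathbb P_n$ Γ-converge to $\mathbb P$ on compactly supported probability measures, with respect to $W_1$. Every sequence of minimizers of $\mathbb P_n$ is relatively compact, and its limit points are Mather measures. For every $q>0$ there are $C$ and $n_0$ such that*
$$|\beta_n(Q)-\beta(Q)|\le C\varepsilon_n^2\qquad\text{for }|Q|\le q,\ n\ge n_0 . \tag{2.9}$$

*Proof.* Suppose that $\mu_n\in\mathcal C_n(Q)$ converge to a compactly supported $\mu$ along a subsequence. Then $\int v\chi_k\,d\mu_n\to\int v\chi_k\,d\mu$ and $n\sigma(k/n)\to k$ for each $k$. Hence $\mu\in\mathcal C(Q)$. Since $L$ is continuous and bounded below, $\mathcal A(\mu)\le\liminf\mathcal A(\mu_n)$. Conversely, for $\mu\in\mathcal C(Q)$ the measures $T_n\mu$ form a recovery sequence. This proves Γ-convergence.

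By Lemma 2.1, the minimizers $\mu_n$ are supported in a fixed set $B_R$. So they are relatively compact, and any limit point $\mu$ minimizes $\mathbb P$ and is supported in $B_R$. By (2.3),
$$\beta(Q)\le\mathcal A(S_n\mu_n)\le\beta_n(Q)+C\varepsilon_n^2,\qquad \beta_n(Q)\le\mathcal A(T_n\mu)\le\beta(Q)+C\varepsilon_n^2 .\qquad∎$$

The functions $\beta$ and $\beta_n$ are uniformly superlinear and uniformly bounded at $0$. Hence (2.9) also holds, locally uniformly, for their Legendre transforms. This gives the same rate for the effective Hamiltonian.

### 2.3. Sharpness

**Proposition 2.1.** *If $r<\infty$, there are $\xi,Q\in\mathbb Z^N$ such that the Lagrangian*
$$L=\tfrac12|v|^2+1-\cos(2\pi\xi\cdot x)$$
*satisfies $\beta_n(Q)-\beta(Q)\ge c\,\varepsilon_n^2$ for all large $n$. If $r=\infty$, the same inequality holds for $L=\frac12|v|^2$, $Q=e_1/2$ and all odd $n$.*

*Proof.* In the second case, $\mathcal A(\mu)-\beta(Q)=\frac12\int|v-Q|^2d\mu\ge1/(8n^2)$ on $\mathcal C_n(Q)$.

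Let $r<\infty$. Choose $h,l$ and $\xi\in\mathbb Z^N$ such that the term of degree $r+2$ in (2.1) does not vanish at $\xi$. Put $Q=\xi_he_l-\xi_le_h$. Then $Q\cdot\xi=0$, and for small $t>0$
$$|Q\cdot\sigma(t\xi)|\ge ct^{r+1},\qquad|\sigma(t\xi)|\le Ct .$$
A measure $\mu$ with rotation vector $Q$ has action $\frac12|Q|^2+E$, where
$$E=\int\Big(\tfrac12|v-Q|^2+1-\cos(2\pi\xi\cdot x)\Big)d\mu\ge0 .$$
The periodic orbit $t\mapsto(tQ,Q)$ carries a closed measure with $E=0$. Thus $\beta(Q)=\frac12|Q|^2$.

Now let $\mu\in\mathcal C_n(Q)$, $p=\lceil1/\varepsilon_n\rceil$ and $t=p/n$. Note that $t\to0$ and $t^r\ge\varepsilon_n$. Testing discrete closedness with $\chi_{p\xi}$ gives
$$Q\cdot\sigma(t\xi)\int\chi_{p\xi}\,d\mu=\int(Q-v)\cdot\sigma(t\xi)\,\chi_{p\xi}\,d\mu .$$
Since $1-\cos pa\le p^2(1-\cos a)$, we have $\operatorname{Re}\int\chi_{p\xi}\,d\mu\ge1-p^2E$. Therefore $\varepsilon_n(1-p^2E)\le C\sqrt E$. Either $E\ge1/(2p^2)$ or $\sqrt E\ge c\,\varepsilon_n$, and in both cases $E\ge c\,\varepsilon_n^2$. ∎

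In particular, for $N\ge2$ none of the finite difference schemes of Section 2.1 is of second order.

## 3. Convergence of the minimizing measures

Fix $Q$, and let $E(\nu)=\mathcal A(\nu)-\beta(Q)$ be the excess of $\nu\in\mathcal C(Q)$. If $\mu_n$ minimizes $\mathbb P_n$ and $n$ is large, then by Section 2 the measure $\nu_n=S_n\mu_n\in\mathcal C(Q)$ is supported in a fixed compact set, and
$$W_1(\mu_n,\nu_n)\le C\varepsilon_n,\qquad E(\nu_n)\le C\varepsilon_n^2 . \tag{3.1}$$
It is therefore enough to control a closed measure by its excess.

In the Tonelli case only the $x$-marginal matters. We use the theorem of Bernard [1], which refines [9]: for every $P$ there is $u\in C^{1,1}(\mathbb T^N)$ with $H(x,P+Du)\le\sup_{Q'}(P\cdot Q'-\beta(Q'))$. Taking for $P$ a subgradient at $Q$ of the convex function $\beta$, we obtain
$$H(x,P+Du(x))\le P\cdot Q-\beta(Q). \tag{3.2}$$

**Lemma 3.1.** *Let $L$ be Tonelli, let $u\in C^{1,1}$ satisfy (3.2), and put $X(x)=D_pH(x,P+Du(x))$. If $\mu$ is a Mather measure and $\nu\in\mathcal C(Q)$ is supported in $B_R$, then*
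$$\int|v-X(x)|^2d\nu\le C_RE(\nu),\qquad W_1(\nu,\mu)\le C_R\Big(\sqrt{E(\nu)}+W_1(\bar\nu,\bar\mu)\Big).$$

*Proof.* Put $p=P+Du(x)$. The function $v\mapsto L(x,v)-p\cdot v+H(x,p)$ has minimum zero at $X(x)$, and it is uniformly convex on bounded sets. It is therefore at least $c_R|v-X(x)|^2$ on $B_R$. By (3.2), its integral against $\nu$ is at most $E(\nu)$. This proves the first inequality, and shows that $\mu$ is carried by the graph of $X$. For the second, move $(x,v)$ to $(x,X(x))$ and use that $X$ is Lipschitz. ∎

### 3.1. Almost every potential

Following [12], a Borel set $\mathcal O\subset C^d(\mathbb T^N)$ is *prevalent* if there is a compactly supported probability measure on $C^d(\mathbb T^N)$ which gives full mass to every translate of $\mathcal O$. Prevalent sets are dense.

**Theorem 3.1.** *Fix $L$, $Q$ and an integer $d\ge2$. There is a prevalent set $\mathcal O\subset C^d(\mathbb T^N)$ such that the following holds for the Lagrangian $L+V$, whenever $V\in\mathcal O$ and $s>(N+d)/2$. There is $C$ such that, for all large $n$, every minimizer $\mu_n$ of $\mathbb P_n$ and every Mather measure $\mu$ satisfy*
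$$\Big|\int f\,d(\bar\mu_n-\bar\mu)\Big|\le C\|f\|_{C^s}\,\varepsilon_n\quad\forall f\in C^s(\mathbb T^N),\qquad W_1(\bar\mu_n,\bar\mu)\le C\varepsilon_n^{1/s}. \tag{3.3}$$
*If $L$ is Tonelli, then $\mu$ is unique and $W_1(\mu_n,\mu)\le C\varepsilon_n^{1/s}$.*

Since $s>1$, the theorem follows from (3.1), Lemma 3.1 and the next lemma. Uniqueness corresponds to the case $E(\nu)=0$.

**Lemma 3.2.** *There is a prevalent set $\mathcal O\subset C^d(\mathbb T^N)$ with the following property. For $V\in\mathcal O$ and $s>(N+d)/2$ there is $C$ such that, for every Mather measure $\mu$ of $L+V$ and every $\nu\in\mathcal C(Q)$,*
$$\Big|\int f\,d(\bar\nu-\bar\mu)\Big|\le C\|f\|_{C^s}\sqrt E,\qquad W_1(\bar\nu,\bar\mu)\le CE^{1/(2s)} .$$
*Here $E$ is the excess of $\nu$ for $L+V$.*

*Proof. Step 1: partitions of unity.* For $j\ge1$, $\ell=2^j$ and $z\in I_\ell$, put
$$\varphi_{j,z}(x)=\ell^{-N}\sum_{l\in\mathbb Z^N}\kappa_{\ell/4}(z+l-x)>0 .$$
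By (2.5),
$$\sum_{z\in I_\ell}\chi_k(z)\varphi_{j,z}=\hat\kappa(4k/\ell)\,\chi_k\qquad\text{for }|k|_\infty\le\ell/2. \tag{3.4}$$
In particular $\sum_z\varphi_{j,z}=1$. Lemma 2.3 also gives $\sum_z|\partial^\alpha\varphi_{j,z}|\le C_\alpha2^{j|\alpha|}$.

Choose $c_0>0$ such that $\hat\kappa\ge1/2$ on $|\xi|\le8c_0$. Let $\mathcal T_j$ be the space of trigonometric polynomials with frequencies $|k|\le c_02^j$. The function $\zeta(\xi/(4c_0))/\hat\kappa(\xi)$ is of class $C^{N+1}$ with compact support, so it is the Fourier transform of an integrable function. Consequently, dividing the Fourier coefficients of $p\in\mathcal T_j$ by $\hat\kappa(4k/\ell)$ gives a polynomial $\tilde p$ with $\|\tilde p\|_\infty\le C\|p\|_\infty$. By (3.4), $p=\sum_z\tilde p(z)\varphi_{j,z}$. Hence, for $p\in\mathcal T_j$,
$$\Big|\int p\,d(\bar\nu-\bar\mu)\Big|\le C\|p\|_\infty\Delta_j,\qquad\Delta_j:=\sum_z\Big|\int\varphi_{j,z}\,d(\bar\nu-\bar\mu)\Big| . \tag{3.5}$$

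*Step 2: a bound for $\Delta_j$.* Let $F(V)$ be the minimum of $\int(L+V)\,d\nu$ over $\mathcal C(Q)$. The function $F$ is concave, nondecreasing, and 1-Lipschitz for the uniform norm. Put $a_j=j^{-2}2^{-jd}$. With $g(\tau)=F(V+\tau a_j\varphi_{j,z})$ and $g'_-$ its left derivative, define
$$\Lambda_{j,z}(V)=\sup_{\tau>0}\frac{g(0)+\tau g'_-(0)-g(\tau)}{\tau^2}\in[0,\infty],\qquad Y_j(V)=a_j^{-1}\sum_z\sqrt{\Lambda_{j,z}(V)} .$$
These are Borel functions of $V$.

The number $a_j\int\varphi_{j,z}\,d\bar\mu$ is a supergradient of $g$ at $0$, so it is at most $g'_-(0)$. Using $\nu$ as a competitor gives $g(\tau)\le g(0)+E+\tau a_j\int\varphi_{j,z}\,d\bar\nu$. Thus
$$a_j\int\varphi_{j,z}\,d(\bar\mu-\bar\nu)\le E/\tau+\Lambda_{j,z}\,\tau\qquad\forall\tau>0 .$$
If $\Lambda_{j,z}$ is finite, the left side is therefore at most $2\sqrt{\Lambda_{j,z}E}$. The left sides add up to zero as $z$ varies, so the sum of their absolute values is twice the sum of their positive parts. We conclude that
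$$\Delta_j\le4Y_j\sqrt E\qquad\text{whenever }Y_j<\infty. \tag{3.6}$$

*Step 3: the mean of $Y_j$.* Let $t_{j,z}$ be independent random variables with density $2\tau$ on $[0,1]$, and put
$$V_t=\sum_{j\ge1}a_j\sum_zt_{j,z}\,\varphi_{j,z}.$$
The series converges in $C^d$, uniformly in $t$. So $t\mapsto V_t$ is continuous on a compact product space, and the law of $V_t$ has compact support. We claim that, for every $V_0\in C^d$,
$$\mathbb E\,Y_j(V_0+V_t)\le C\,2^{jN/2}a_j^{-1/2}=Cj\,2^{j(N+d)/2}. \tag{3.7}$$

Freeze all variables except $\tau=t_{j,z}$, and now write $g(\tau)=F(V_0+V_t)$ for $\tau\in\mathbb R$. This function is concave and nondecreasing. Put $\Gamma_{j,z}=\int_0^1g'(\tau)\,2\tau\,d\tau$. For $0<\tau_0\le1/2$, the positive measure $-g''$ satisfies
$$(-g'')([\tau_0,\infty))\le g'_-(\tau_0)\le\Gamma_{j,z}/\tau_0^2 .$$
At the parameter $\tau$ we have
$$\Lambda_{j,z}\le\sup_{h>0}h^{-1}(-g'')([\tau,\tau+h]).$$
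By the Hardy–Littlewood maximal inequality, the set of $\tau\in[\tau_0,2\tau_0]$ where $\Lambda_{j,z}>\lambda$ has Lebesgue measure at most $\min\{\tau_0,\ C\Gamma_{j,z}/(\tau_0^2\lambda)\}$. Integrating this bound against $d\sqrt\lambda$ gives
$$\int_{\tau_0}^{2\tau_0}\sqrt{\Lambda_{j,z}}\;2\tau\,d\tau\le C\tau_0\sqrt{\Gamma_{j,z}/\tau_0}=C\sqrt{\tau_0\,\Gamma_{j,z}} .$$
Sum over $\tau_0=\frac12,\frac14,\dots$, and then integrate in the frozen variables. By Jensen's inequality,
$$\mathbb E\sqrt{\Lambda_{j,z}}\le C\big(\mathbb E\,\Gamma_{j,z}\big)^{1/2}=C\Big(\mathbb E\,\frac{\partial}{\partial t_{j,z}}F(V_0+V_t)\Big)^{1/2}.$$
For almost every $t$ all these partial derivatives exist. They then equal $a_j\int\varphi_{j,z}\,d\bar\mu_t$, where $\mu_t$ is any Mather measure of $L+V_0+V_t$. So their sum over $z$ is $a_j$. The Cauchy–Schwarz inequality over the $2^{jN}$ points $z$ proves (3.7).

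*Step 4: conclusion.* By (3.7), the Borel set
$$\mathcal O=\Big\{V:\ \sum_jj^{-3}2^{-j(N+d)/2}\,Y_j(V)<\infty\Big\}$$
is prevalent. For $V\in\mathcal O$, (3.6) gives $\Delta_j\le Cj^32^{j(N+d)/2}\sqrt E$.

Let $f\in C^s$. By Jackson's theorem there are $p_j\in\mathcal T_j$ with $\|f-p_j\|_\infty\le C2^{-js}\|f\|_{C^s}$. Put $p_0=0$, apply (3.5) to $p_j-p_{j-1}$, and sum over $j$. The series converges because $s>(N+d)/2$. This proves the first estimate.

If $f$ is 1-Lipschitz with $f(0)=0$, we can achieve $\|f-p_j\|_\infty\le C2^{-j}$. Stopping the sum at $j=J$ and using $\Delta_j\le C2^{js}\sqrt E$, we obtain
$$W_1(\bar\nu,\bar\mu)\le C2^{-J}+C2^{J(s-1)}\sqrt E .$$
For $0<E<1$, choose $2^J$ comparable to $E^{-1/(2s)}$. For $E=0$ let $J\to\infty$, and for $E\ge1$ use that $\mathbb T^N$ is bounded. ∎

**Remark 3.1.** For the spectral scheme, the rate $1/n$ in the first estimate of (3.3) cannot be improved. Take $L=\frac12|v|^2$, $Q=0$, and any $V$ with a unique minimum point $x_*\neq0$. Then $\mu=\delta_{(x_*,0)}$, and $\mathbb P_n$ has a minimizer $\delta_{(x_n,0)}$ with $x_n\in I_n$. Testing with the characters $\chi_{e_h}$ controls the distance from $x_n$ to $x_*$. If this distance were $o(1/n)$, then $nx_*\to0$ in $\mathbb T^N$, and $x_*=(n+1)x_*-nx_*$ would be $0$. We do not know whether the Wasserstein exponent in Theorem 3.1 is optimal.

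### 3.2. Invariant tori

**Theorem 3.2.** *Let $N\ge2$, let $L$ be Tonelli, and suppose that $|Q\cdot k|\ge c|k|^{-\tau}$ for all $k\in\mathbb Z^N\setminus\{0\}$. Assume that $H(x,P+Du)$ is constant for some $P$ and some $u\in C^2$. Assume also that the field $X=D_pH(x,P+Du)$ satisfies $X\circ\Theta=D\Theta\,Q$ for a $C^1$ diffeomorphism $\Theta$ of $\mathbb T^N$ homotopic to the identity. Then the Mather measure $\mu$ with rotation vector $Q$ is unique, and for large $n$ all minimizers of $\mathbb P_n$ satisfy*
$$W_1(\mu_n,\mu)\le C\varepsilon_n^{1/(\tau+1)} .$$
*Suppose further that the scheme is spectral, $L=\frac12|v|^2$, $\tau=N-1$, and all components of $Q$ are irrational. Then for infinitely many $n$ there is a minimizer with $W_1(\mu_n,\mu)\ge c\,n^{-1/N}$.*

*Proof.* Let $\mu$ be the image of Lebesgue measure under $\theta\mapsto(\Theta(\theta),D\Theta(\theta)Q)$. It belongs to $\mathcal C(Q)$, and on its support equality holds in $L\ge v\cdot(P+Du)-H(x,P+Du)$. Hence $\mu$ is minimizing and (3.2) holds.

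Let $f$ be 1-Lipschitz with $\int f\,d\bar\mu=0$, and let $f_k$ be the Fourier coefficients of $f\circ\Theta$. For $m\ge1$ solve $Q\cdot D\phi=\kappa_m*(f\circ\Theta)$ in trigonometric polynomials. The numbers $Q\cdot k$ with $|k|\le m$ include $0$ and are $c(2m)^{-\tau}$-separated. Therefore, as in [18],
$$\|D\phi\|_\infty\le\Big(\sum_k|k|^2|f_k|^2\Big)^{1/2}\Big(\sum_{0<|k|\le m}|Q\cdot k|^{-2}\Big)^{1/2}\le Cm^\tau .$$
The function $\psi=\phi\circ\Theta^{-1}$ satisfies $\|f-X\cdot D\psi\|_\infty\le C/m$. If $\nu\in\mathcal C(Q)$ is supported in $B_R$, closedness and Lemma 3.1 give
$$\Big|\int f\,d\bar\nu\Big|\le\frac Cm+\Big|\int(X-v)\cdot D\psi\,d\nu\Big|\le\frac Cm+C_R\,m^\tau\sqrt{E(\nu)} .$$
If $E(\nu)=0$, letting $m\to\infty$ and using Lemma 3.1 gives $\nu=\mu$. For the upper bound take $\nu=\nu_n$ and $m=\varepsilon_n^{-1/(\tau+1)}$, and use (3.1) and Lemma 3.1.

We turn to the lower bound. By the equidistribution of each sequence $nQ_h$, there are infinitely many $n$ for which all the numbers $nQ_h$ are at distance at least $1/(4N)$ from $\mathbb Z$. Fix such an $n$, and let $\prod_h[q_h,q_h+1/n]$ be the cell containing $Q$. The function
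$$\tfrac12\sum_h(v_h-q_h)(v_h-q_h-1/n)$$
differs from $L$ by an affine function. It is nonnegative on $J_n$ and vanishes at the vertices of the cell. Hence every element of $\mathcal C_n(Q)$ whose velocities are such vertices is a minimizer.

By the pigeonhole principle, for each integer $p\ge1$ there is $k\neq0$ with $|k|_\infty\le p$ and $|Q\cdot k|\le Cp^{1-N}$. The Diophantine condition forces $|k|\ge cp$. So the vector $Q'=(Q\cdot k)k/|k|^2$ has length at most $Cp^{-N}$. We can choose $p\le Cn^{1/N}$ such that $|Q'|\le1/(4Nn)$. For large $n$ we have $p<n/2$.

Let $g(x)=\frac12\cos(2\pi k\cdot x)$. Give each $x\in I_n$ the mass $n^{-N}(1+g(x))$ and the rounding of the velocity $Q-Q'g(x)/(1+g(x))$, which lies in the cell. Call this probability measure $\mu_n$. Its flux at $x$ is $n^{-N}\big(Q+g(x)(Q-Q')\big)$, and $k\cdot(Q-Q')=0$. Hence $\mu_n\in\mathcal C_n(Q)$, and $\mu_n$ is a minimizer. Finally $\bar\mu$ is Lebesgue measure, so $\int g\,d(\bar\mu_n-\bar\mu)=1/8$, while $\operatorname{Lip}g\le Cn^{1/N}$. ∎

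For $N\ge3$ we have $2/(N+2)>1/N$. In these dimensions, the rate of Theorem 3.1 for a prevalent $C^2$ potential is thus better than the exact worst case rate for these tori of free motion.

## 4. Linear programming interpretation

### 4.1. The infinite dimensional dual problem

We take the dual of Mather's problem in the form
$$\max\big\{\,w+P\cdot Q\ :\ u\in\operatorname{Lip}(\mathbb T^N),\ \ w+H(x,P+Du)\le0\ \text{ a.e.}\big\}. \tag{4.1}$$
Its value is at most $\beta(Q)$. To see this, mollify the inequality $w+v\cdot(P+Du)\le L$ in $x$ and integrate against a measure in $\mathcal C(Q)$.

**Theorem 4.1.** *Let $(y_n,w_n,P_n)$ solve (2.2), with $y_n$ of mean zero, and let $u_n=U_ny_n$ be given by (2.7). For large $n$ the following hold.*

(i) *We have $w_n+H(x,P_n+Du_n)\le C\varepsilon_n^2$ on $\mathbb T^N$. The sequence $(u_n,w_n,P_n)$ is relatively compact in $C(\mathbb T^N)\times\mathbb R\times\mathbb R^N$, and all its limit points solve (4.1).*

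(ii) *For forward differences, $\max_{I_n}|y_n-u_n|\le C\varepsilon_n$. So the functions $y_n$ themselves converge uniformly along subsequences.*

(iii) *For every Mather measure $\mu$ with rotation vector $Q$,*
$$\int|P_n+Du_n(x)-D_vL(x,v)|^2\,d\mu\le C\varepsilon_n^2 .$$

(iv) *For almost every $Q$, $|P_n-D\beta(Q)|\le C\varepsilon_n$, with $C$ depending on $Q$.*

*Proof.* (i) Put $p_n=P_n+Du_n$. Integrate the constraint of (2.2) against $T_n\delta_{(x,v)}$. By (2.8) and (2.3),
$$w_n+v\cdot p_n(x)\le L(x,v)+C_R\,\varepsilon_n^2\qquad\text{on }B_R,\quad n\ge n_0(R).$$
By Lemma 2.1, $w_n$ and $P_n$ are bounded. Taking $R=1$ shows that $p_n$ is uniformly bounded. By superlinearity, we can then fix $R$ such that $w_n+v\cdot p_n\le L-1$ outside $B_R$. Thus
$$F_n(x,v):=L(x,v)-w_n-v\cdot p_n(x)+C_R\,\varepsilon_n^2\ge0\quad\text{everywhere},$$
which is the asserted inequality. The functions $u_n$ are equi-Lipschitz and have mean zero, which gives compactness. The inequality $F_n\ge0$ passes to weak-star limits of the gradients, so every limit point is admissible in (4.1). It is optimal because $w_n+P_n\cdot Q=\beta_n(Q)\to\beta(Q)$.

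(ii) By Lemma 2.1, the functions $y_n$ are equi-Lipschitz on the grids. The weights in (2.7) sum to one. By (2.6), their absolute values have first moment at most $C\varepsilon_n$.

(iii) By (2.9), $\int F_n\,d\mu\le C\varepsilon_n^2$. Since $F_n\ge1$ outside $B_R$, the measure $\mu$ is supported in $B_R$. The first and second $v$-derivatives of $F_n$ are uniformly bounded on $B_{R+1}$. For a small fixed $t>0$, Taylor's formula therefore gives, on $B_R$,
$$0\le F_n(x,v-tD_vF_n)\le F_n(x,v)-\tfrac t2|D_vF_n(x,v)|^2 .$$
As $D_vF_n=D_vL-p_n$, the estimate follows by integration.

(iv) Integrating $F_n\ge0$ against the measures of $\mathcal C(Q')$ gives
$$\beta(Q')\ge\beta(Q)+P_n\cdot(Q'-Q)-C\varepsilon_n^2\qquad\forall Q' .$$
By Alexandrov's theorem, for almost every $Q$ and all $Q'$ near $Q$,
$$\beta(Q')\le\beta(Q)+D\beta(Q)\cdot(Q'-Q)+C|Q'-Q|^2 .$$
Take $Q'-Q$ of length $\varepsilon_n$ in the direction of $P_n-D\beta(Q)$. ∎

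The passage to subsequences cannot be avoided. Take $N=1$, $L=v^2/2+\sin^2\pi x$, $Q=0$ and forward differences. Let $u$ be any $\frac12$-Lipschitz function supported in $[\frac14,\frac34]$. Then $(u|_{I_n},0,0)$ solves (2.2) for all $n\ge8$. Hence the dual solutions need not converge, and their limit points need not be of class $C^1$.

### 4.2. The size of the programs

Consider the Tonelli Lagrangians
$$L=\tfrac12|v-Q|^2+f(x,v),\qquad Q\in[1,2]^N,\quad\|f\|_{C^2}\le\tfrac12, \tag{4.2}$$
where $\|f\|_{C^2}$ is the supremum of $|f|$, $|Df|$ and $|D^2f|$ on $\mathbb T^N\times\mathbb R^N$. The constants in Lemma 2.1 and Theorem 2.2 are uniform on this class. By Lemma 2.1, all nodes outside a fixed set $B_R$ can be deleted without changing the minimum. The spectral program then has $O(n^{2N})$ unknowns, $O(n^N)$ equations and error $O(n^{-2})$.

The next theorem shows that neither count can be reduced in order, whatever nodes and constraints are used.

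**Theorem 4.2.** *Let $Z\subset\mathbb T^N\times\mathbb R^N$ be finite and let $M\ge1$. For each $Q\in[1,2]^N$ let*
$$\mathcal F_Q=\Big\{\nu\text{ probability measure on }Z:\ \int g_Q\,d\nu\in\mathcal D_Q\Big\}\neq\emptyset,$$
*where $g_Q:Z\to\mathbb R^M$ and $\mathcal D_Q\subset\mathbb R^M$ is closed and convex. Suppose that $|\min_{\mathcal F_Q}\mathcal A-\beta(Q)|\le\eta$ for all $Q$ and $L$ as in (4.2). Then, with $c>0$ depending only on $N$,*
$$\eta\ge c\,|Z|^{-1/N}\qquad\text{and}\qquad\eta\ge c\,M^{-2/N}.$$

*Proof.* The measure $\lambda_Q=dx\otimes\delta_Q$ belongs to $\mathcal C(Q)$. Hence, for every $f$ in (4.2),
$$\min_{\nu\in\mathcal F_Q}\Big[\int\tfrac12|v-Q|^2d\nu+\int f\,d(\nu-\lambda_Q)\Big]\le\eta .$$
The bracket is continuous and affine in each of $\nu$ and $f$, and $\mathcal F_Q$ is compact and convex. By the minimax theorem, a single $\nu_Q\in\mathcal F_Q$ works for all $f$. Thus
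$$\int\tfrac12|v-Q|^2d\nu_Q\le\eta,\qquad\Big|\int f\,d(\nu_Q-\lambda_Q)\Big|\le2\eta\|f\|_{C^2}\quad\forall f. \tag{4.3}$$

*The unknowns.* Let $\ell$ be the least integer with $\ell^{2N}\ge2|Z|$. Divide $\mathbb T^N\times[1,2]^N$ into cubes of side $1/\ell$. At least half of the open cubes do not meet $Z$. In each of them place a rescaled copy, of height $\ell^{-2}$, of a fixed nonnegative bump function. The sum $f$ vanishes on $Z$ and satisfies $\|f\|_{C^2}\le C$ and $\int f\,dx\,dv\ge c\ell^{-2}$. So $\int f\,d\lambda_Q\ge c\ell^{-2}$ for some $Q$. By (4.3), $\eta\ge c\ell^{-2}\ge c|Z|^{-1/N}$.

*The constraints.* Fix $Q=(1,\dots,1)$. Fix $\phi\in C_c^\infty((0,1)^N)$ such that $\psi=Q\cdot D\phi$ satisfies $0<\|\psi\|_\infty\le1$. Let $\ell$ be the least integer with $\ell^N\ge2(M+1)$, and put $\psi_a(x)=\psi(\ell x-a)$ for $a\in\{0,\dots,\ell-1\}^N$. Consider the polytope of vectors $(t_a)$ such that
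$$|t_a|\le1,\qquad\sum_at_a\int\psi_a\,d\nu_Q=0,\qquad\sum_at_a\int\psi_a\,g_Q\,d\nu_Q=0 .$$
It contains $0$, so it has a vertex $t$. There are $M+1$ equations, so at most $M+1$ coordinates of $t$ lie in $(-1,1)$. Thus at least half of them equal $\pm1$. Put
$$\Phi(x)=\ell^{-1}\sum_at_a\phi(\ell x-a),\qquad\Psi=Q\cdot D\Phi=\sum_at_a\psi_a .$$
The supports of the summands are disjoint, so
$$|\Psi|\le1,\qquad|D\Phi|\le C,\qquad\int\Psi^2dx\ge c_1>0,\qquad\|\Psi\|_{C^2}+\|\Psi^2\|_{C^2}\le C\ell^2 .$$
By construction $\int\Psi\,d\nu_Q=0$, and $\nu'=(1+\Psi)\nu_Q$ belongs to $\mathcal F_Q$.

Take $L=\frac12|v-Q|^2-\tau\Psi(x)$ with $\tau=c_2\ell^{-2}$. For small $c_2$ this Lagrangian is of the form (4.2). By (4.3),
$$\mathcal A(\nu')\le2\eta-\tau\int\Psi^2d\nu_Q\le C\eta-c_1\tau .$$
On the other hand, every closed measure $\mu$ satisfies
$$\mathcal A(\mu)=\int\Big(\tfrac12|v-Q|^2+\tau(v-Q)\cdot D\Phi\Big)d\mu\ge-C\tau^2 .$$
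Since $\beta(Q)\le\mathcal A(\nu')+\eta$, we obtain $c_1\tau-C\tau^2\le C\eta$. For $c_2$ small enough, depending only on $N$, this gives $\eta\ge c\ell^{-2}\ge cM^{-2/N}$. ∎
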